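# Data Processing Lemma for Nonlinear Kinetics with Complex Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov process, the relative entropy between any two solutions does not increase, whatever the transition rates. For nonlinear reaction networks, the $H$-theorem covers only the case in which one of the two solutions is an equilibrium. We prove a statement for two moving solutions. Fix a finite reaction mechanism and a smooth convex free energy $H$ with logarithmic singularities (for the mass action law, fix the equilibrium), and let $D$ be the relative entropy generated by $H$. For each $R$ there is a function $\Phi$ such that $e^{\Phi(M)}D(N\|M)$ does not increase along any pair of positive solutions within distance $R$ of each other. The same $\Phi$ serves all complex balanced kinetic factors, of any magnitude and with any dependence on time. It follows that all these kinetic equations are nonexpansive in one complete Riemannian metric, and that the universal Lyapunov functions determine the closed attainable sets exactly. The metric is locally Lipschitz. For a mechanism with three reactions, neither a $C^1$ metric nor a norm can replace it. We also treat the chemical master equation with Poisson initial data whose mean concentrations lie in a compact set of positive states. Its solution stays within bounded Rényi divergence of the Poisson law that follows the deterministic solution, uniformly in time, volume and complex balanced rate constants with the given equilibrium.

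## 1. The Problem

Rényi [1], Csiszár [2] and Morimoto [3] proved that relative entropy and the other $f$-divergences are monotone in Markov processes. Their result has two forms. The *$H$-theorem* compares a solution with the equilibrium. The *data processing lemma* compares two arbitrary solutions:
$$\frac{d}{dt}\sum_i p_i(t)\ln\frac{p_i(t)}{q_i(t)}\le 0 .$$
The second form is stronger. It says that the process cannot make two initial states easier to distinguish. Both forms are *universal*: the transition rates do not enter the functional.

The $H$-theorem extends to nonlinear kinetics with detailed or complex balance [4]. Gorban [5] recalled both forms for Markov chains and characterized the convex universal Lyapunov functions of the Generalized Mass Action Law (GMAL) by their partial equilibria. He then built new ones from quasiequilibrium entropies [5,6]. All these functions depend on a single state.

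For two moving states much less is known. Baez and Pollard [7] let the reference state move only for first order reactions. Desvillettes, Fellner and Tang [8] remarked that the inequality for two solutions seems to fail for nonlinear networks. They suspected that the relative entropy with respect to equilibrium is, in general, the only Lyapunov functional. Nonexpansive norms are known for mechanisms of special structure [9,10]. One system with an exponentially stable equilibrium has a contraction metric [11], but this metric depends on the rate constants. The recent proofs of the global attractor conjecture [12,13] confine each solution to a compact set. They do not bound the separation of two solutions inside that set, where the time scales may be arbitrarily far apart.

The inequality does fail in its literal form (Section 5). We prove that a weight repairs it for every finite mechanism with complex balance and a given free energy $H$ satisfying (H1) and (H2) below. Let
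$$D(N\|M)=H(N)-H(M)-(\nabla H(M),N-M)$$
be the Bregman divergence of $H$. For a perfect mixture it is the usual relative entropy. In brief, the *nonlinear data processing lemma* states that
$$\frac{d}{dt}\Big[e^{\Phi(M(t))}D(N(t)\|M(t))\Big]\le0\qquad\text{while }|N(t)-M(t)|\le R,\tag{1}$$
where $\Phi$ depends only on the mechanism, $H$ and $R$. Functions of this form are known as conformal divergences [14]. The infinitesimal version of (1) gives a common nonexpansive metric on the whole positive orthant, with no restriction on $|N-M|$.

Differentiating a relative entropy along two solutions is standard; see, for example, [15]. The usual estimate gives a factor $e^{Ct}$, where $C$ grows with the rate constants. Two facts remove this factor. First, under complex balance the growth rate of $D$ is controlled by the *imbalance* of the reactions at $M$, which vanishes at their partial equilibria. Second, there is a universal Lyapunov function whose dissipation is linear in this imbalance, whereas the entropy production is quadratic. We construct it from Gorban's quasiequilibrium entropies.

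## 2. Generalized Mass Action Law and Imbalance

We use the formalism of [5] in a unit volume. The composition vector $N$ belongs to the open positive orthant $\mathbb R^n_+$. The potentials are $\mu=\nabla H$. Throughout the paper we assume:

- **(H1)** $H\in C^3(\mathbb R^n_+)$, and its Hessian $H''$ is positive definite at each point.
- **(H2)** $H(N)\to\infty$ as $|N|\to\infty$, and each $\mu_i(N)-\ln N_i$ is bounded on bounded subsets of $\mathbb R^n_+$.

The mechanism is a finite nonempty list of reactions $\alpha_\rho\to\beta_\rho$. The *complexes* $\alpha_\rho\ne\beta_\rho$ are vectors with nonnegative real coordinates, and $\gamma_\rho=\beta_\rho-\alpha_\rho$. Let $\Upsilon$ be the set of differences $y-y'$ of distinct complexes from the same connected component of the reaction graph. Then $S=\operatorname{Span}\Upsilon$ is the stoichiometric subspace. The kinetic equations are
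$$\dot N=f(N,t)=\sum_\rho r_\rho\gamma_\rho,\qquad r_\rho=\varphi_\rho(t)\,a_{\alpha_\rho}(N),\qquad a_y(N)=\exp(y,\mu(N)).\tag{2}$$

**Definition 1.** The kinetic factors $\varphi_\rho(t)\ge0$ are *admissible* if they are measurable, locally bounded, and satisfy the complex balance condition
$$\sum_{\rho:\,\alpha_\rho=y}\varphi_\rho(t)=\sum_{\rho:\,\beta_\rho=y}\varphi_\rho(t)\qquad\text{for every complex }y\text{ and every }t.\tag{3}$$
An *admissible solution* is a positive solution of (2) with admissible factors.

Detailed balance is a special case of (3). For a perfect mixture,
$$H=\sum_iN_i\Big(\ln\frac{N_i}{N_i^*}-1\Big),\tag{4}$$
and (2) is the mass action law. Condition (3) then allows exactly those rate constants for which $N^*$ is a complex balanced equilibrium.

By (3), $\sum_\rho\varphi_\rho g(\alpha_\rho)=\sum_\rho\varphi_\rho g(\beta_\rho)$ for every function $g$ on the complexes. Applied to the function $a_yg(y)$, this gives
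$$\sum_\rho\varphi_\rho a_{\alpha_\rho}\big[g(\beta_\rho)-g(\alpha_\rho)\big]=\sum_\rho\varphi_\rho(a_{\alpha_\rho}-a_{\beta_\rho})\,g(\beta_\rho).\tag{5}$$
In particular, $f=\sum_\rho\varphi_\rho(a_{\alpha_\rho}-a_{\beta_\rho})\beta_\rho$. The modulus of (5) is at most $I\max|g|$, where
$$I(N,t)=\sum_\rho\varphi_\rho(t)\,\big|a_{\alpha_\rho}(N)-a_{\beta_\rho}(N)\big|$$
is the *imbalance*.

**Definition 2.** Let $w\ge0$ be continuous. A locally Lipschitz function $F$ *has rate $w$* in an open set $U\subseteq\mathbb R^n_+$ if, for almost every $N\in U$,
$$(\gamma,\nabla F(N))\ge w(N)\qquad\text{for all }\gamma\in\Upsilon\text{ with }(\gamma,\mu(N))>0 .$$

Rate $0$ is a differential form of the partial equilibria criterion of [5] for the directions $\Upsilon$. The function $H$ has rate $0$. Sums and nondecreasing Lipschitz transformations of functions with rate $0$ again have rate $0$. The next statement is a quantitative form of the general $H$-theorem of [5].

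**Proposition 1.** *If $F$ has rate $w$ in $U$, then $dF/dt\le-\frac12wI$ for almost all $t$ along every admissible solution in $U$.*

*Proof.* The hypersurfaces $(\gamma,\mu)=0$, $\gamma\in\Upsilon$, have measure zero. Take a point outside them where the inequalities of Definition 2 hold, and put $z_y=(y,\nabla F)$. In each connected component the numbers $a_y$ are distinct. The numbers $z_y$ have the same order, with gaps at least $w$. We may assume that the gaps are positive: otherwise replace $\nabla F$ by $\nabla F+\varepsilon\mu$ and let $\varepsilon\to0$ at the end.

For each component choose a convex function $h$ such that $h'(z_y)=a_y$ and $h'$ is linear between consecutive points $z_y$. For a reaction $\alpha\to\beta$,
$$h(z_\beta)-h(z_\alpha)-a_\alpha(z_\beta-z_\alpha)=\int_{z_\alpha}^{z_\beta}(h'(z)-a_\alpha)\,dz\ge\tfrac12w\,|a_\beta-a_\alpha| .$$
Indeed, each gap contributes a nonnegative amount, and the gap adjacent to $z_\beta$ contributes at least the right-hand side. Multiply by $\varphi_\rho$ and sum. The terms with $h$ cancel by (3), so
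$$(\nabla F,f)\le-\tfrac12wI .$$

This holds almost everywhere in $U$, for all admissible factors at once. The functions $f$, $w$ and $I$ are continuous in $N$. Hence mollifications of $F$ satisfy the same inequality up to an error that tends to zero uniformly on compact sets of $(N,t)$. Integrate along the solution and pass to the limit. ∎

## 3. Universal Lyapunov Functions with Linear Dissipation

### 3.1. Construction from Quasiequilibrium Entropies

Let $\mathcal E$ be the finite set of subspaces spanned by subsets of $\Upsilon$, including $\{0\}$. For $E\in\mathcal E$, let $N_E$ be the minimizer of $H$ on $(N+E)\cap\mathbb R^n_+$. It exists because the sublevel sets of $H$ are bounded and, by (H2), the inward slope of $H$ at the boundary is $-\infty$ (compare [5, Appendix A1]). It is determined by the condition $\mu(N_E)\perp E$, so it is a $C^2$ function of $N$.

The quasiequilibrium entropy is $H_E^*(N)=H(N_E)$, and $\nabla H_E^*(N)=\mu(N_E)$. Put
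$$d_E(N)=\sqrt{H(N)-H_E^*(N)}=\sqrt{D(N\|N_E)} .$$

**Proposition 2.** *For every compact $K\subset\mathbb R^n_+$ there are a constant $c$ and a locally Lipschitz function $\Psi_K$ with $0\le\Psi_K\le c\,d_S$ that has rate $1$ in a neighborhood of $K$.*

*Proof.* We work in a compact neighborhood of $K$. The segments $[N,N_E]$ then stay in a compact subset of $\mathbb R^n_+$, where $H''$ is bounded above and below. Let $P_E$ be the orthogonal projector onto $E$. We have
$$P_E\mu(N)=P_E(\mu(N)-\mu(N_E)),\qquad (P_E\mu(N),N-N_E)=(\mu(N)-\mu(N_E),N-N_E).$$
Therefore $d_E$, $|N-N_E|$ and $|P_E\mu(N)|$ are comparable. Also, $|\nabla d_E^2|=|\mu(N)-\mu(N_E)|\le\text{const}\cdot d_E$, so $d_E$ is locally Lipschitz. Thus there is $C\ge1$ such that, for all $E\in\mathcal E$ and $\gamma\in\Upsilon$,
$$|(\gamma,\nabla d_E)|\le C\ \text{ a.e.},\qquad d_{E+\mathbb R\gamma}\le C\big(d_E+|(\gamma,\mu)|\big).\tag{6}$$
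If $\gamma\in E$ and $(\gamma,\mu)\neq0$, then $d_E>0$ and
$$(\gamma,\nabla d_E)=\frac{(\gamma,\mu)}{2d_E}.\tag{7}$$

Put $s=\dim S$, $\varepsilon=1/(2C)$ and $\lambda=2(sC+1)\varepsilon^{-2s}$. Define
$$m_k=\min_{E\in\mathcal E,\ \dim E\ge k}\varepsilon^{\dim E}d_E,\qquad \Psi_K=\sum_{k=1}^s\lambda^km_k .\tag{8}$$
In terms of the functions $H_\Upsilon^{j,\max}=\max_{\dim E=j}H_E^*$ of [5], this reads $m_k=\min_{j\ge k}\varepsilon^j(H-H_\Upsilon^{j,\max})^{1/2}$. Since $m_k\le d_S$, we have $\Psi_K\le c\,d_S$.

Take a point where all $m_k$ and $d_E$ are differentiable. Choose a minimizing subspace $E_k$ for each $m_k$, so that $\nabla m_k=\varepsilon^{\dim E_k}\nabla d_{E_k}$. Put $E_0=\{0\}$. Let $\gamma\in\Upsilon$ and $a=(\gamma,\mu)>0$. Let $k$ be the largest index with $\gamma\notin E_k$. We have $k<s$ because $E_s=S$.

We claim that $d_{E_k}\le a$. For $k=0$ this is trivial. For $k\ge1$, the subspace $E'=E_k+\mathbb R\gamma$ competes in the minimum $m_k$. By (6),
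$$d_{E_k}\le\varepsilon\,d_{E'}\le\tfrac12(d_{E_k}+a),$$
which proves the claim. In both cases $\dim E'\ge k+1$, so
$$m_{k+1}\le\varepsilon\,d_{E'}\le\tfrac12(d_{E_k}+a)\le a .$$
Since $\gamma\in E_{k+1}$, formula (7) gives
$$(\gamma,\nabla m_{k+1})\ge\frac{\varepsilon^{2s}a}{2m_{k+1}}\ge\frac{\varepsilon^{2s}}2 .$$
For $j>k+1$ we have $(\gamma,\nabla m_j)\ge0$ by (7). For $j\le k$ we have $(\gamma,\nabla m_j)\ge-C$ by (6). Hence
$$(\gamma,\nabla\Psi_K)\ge\lambda^k\big(\tfrac12\lambda\varepsilon^{2s}-sC\big)\ge1 .\qquad∎$$

For a quadratic $H$, a full relaxation of one reaction is an orthogonal projection. In that setting Proposition 2 is a counterpart of the absolute convergence of products of projections proved by Güntürk and Thao [16].

### 3.2. Extension to the Whole Orthant

Near the boundary we need the following lemma from OpenAI's proof of persistence [13, Section 2]. We state it with the signs reversed, and we give a short proof in the Appendix. Exponentials and logarithms of vectors are taken coordinatewise.

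**Lemma 1** ([13]). *For every function $\delta:[-1,1]^n\to(0,\infty)$ there are a finite set $\Lambda\subset[-1,1]^n$ and, for all large $L$, numbers $b_\psi=b_\psi(L)$, $\psi\in\Lambda$, with the following property. If $p\in[-1,1]^n$ and $\psi$ maximizes $(\psi,e^{Lp})-b_\psi$ over $\Lambda$, then $|p-\psi|_\infty<\delta(\psi)$.*

The first part of the next proof is the barrier argument of [13].

**Proposition 3.** *There is a locally Lipschitz function $G\ge0$ with rate $0$ in $\mathbb R^n_+$ whose sublevel sets are compact subsets of $\mathbb R^n_+$.*

*Proof.* Let $v$ range over $\Upsilon$ and the coordinate vectors. Let $\delta(\psi)$ be the minimum of $1/2$ and the nonzero numbers $|(v,\psi)|/(2|v|_1)$. Apply Lemma 1. Since $\Lambda$ is finite, there is $\kappa\in(0,1)$, independent of $L$, with this property: if $\psi$ is a maximizer at $p$ and $(v,\psi)\ne0$, then $(v,p)$ has the sign of $(v,\psi)$ and $|(v,p)|\ge\kappa$.

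Consequently $\psi=0$ is the only maximizer when $|p|_\infty<\kappa$. It is not a maximizer when $|p|_\infty=1$. So the function
$$F(N)=b_0+\max_{\psi\in\Lambda}\big[(\psi,N)-b_\psi\big]\ge0$$
vanishes for $|\ln N|_\infty<\kappa L$ and is positive on the boundary of the box $|\ln N|_\infty\le L$.

Given a compact $K$, put $h=\max_KH$. By (H2), $|\mu-\ln N|_\infty\le B$ on $\{H<h+1\}$ for some $B$. Take $L$ so large that $F=0$ on $K$ and $\kappa L>B|\gamma|_1$ for all $\gamma\in\Upsilon$. In the part of the open box where $H<h+1$, every nonzero $(\gamma,\nabla F)$ has the sign of $(\gamma,\mu)$. Thus $F$ has rate $0$ there.

Let $2\eta$ be the minimum of $F$ on the boundary of the box. Define
$$G_K=\min\{1,\ F/\eta+(H-h)_+\}$$
in the box, and $G_K=1$ outside it. This function is locally Lipschitz, has rate $0$ everywhere, and vanishes on $K$. Finally, take compact sets $K_j\subset\operatorname{int}K_{j+1}$ that exhaust $\mathbb R^n_+$ and put $G=\sum_jG_{K_j}$. The sum is locally finite. Each term equals $1$ outside a compact set, so the sublevel sets are compact. ∎

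**Proposition 4.** *For every continuous $w\ge0$ there is a locally Lipschitz function $\Phi\ge w$ with compact sublevel sets that has rate $w$ in $\mathbb R^n_+$.*

*Proof.* For $j=0,1,\dots$ let $\Psi_j$ be the function of Proposition 2 for the set $\{G\le j+2\}$. Choose $\eta_j\in(0,1]$ with $\eta_j\Psi_j\le1$ on that set. Put
$$U_j=\max\big\{0,\ \min\{3,\ G-j+1+\eta_j\Psi_j\}\big\}.$$
Then $U_j=0$ where $G\le j-2$, and $U_j=3$ where $G\ge j+2$. The function $U_j$ has rate $0$ everywhere. Near the shell $j\le G<j+1$ the truncation is inactive, so $U_j$ has rate $\eta_j$ there. On this shell $U_j\ge1$.

Choose $w_j\ge1$ with $w_j\ge w$ on $\{G\le j+1\}$. The locally finite sum $\Phi=\sum_jw_jU_j/\eta_j$ has rate $w$. It satisfies $\Phi\ge w$ and $\Phi\ge3(G-2)$. ∎

Propositions 1 and 3 show that the admissible solutions starting in a compact set $K$ exist for all $t\ge0$ and stay in one compact set $K'\subset\mathbb R^n_+$. Proposition 1, applied to $\Psi_{K'}$, then gives
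$$\int_0^\infty I(M(t),t)\,dt\le c_K\,d_S(M(0))\tag{9}$$
for every such solution $M$. The constant $c_K$ does not depend on the kinetic factors.

## 4. Data Processing Lemma

### 4.1. Two Solutions

Let $\omega(x)=e^x-1-x\ge0$.

**Theorem 1 (Nonlinear data processing lemma).** *Let a finite mechanism, a function $H$ satisfying (H1) and (H2), and a number $R>0$ be given. There is a locally Lipschitz function $\Phi\ge0$ on $\mathbb R^n_+$, with compact sublevel sets, such that any two positive solutions $N,M$ of (2) with the same admissible factors satisfy*
$$\frac d{dt}\Big[e^{\Phi(M)}D(N\|M)\Big]\le-e^{\Phi(M)}\sum_\rho r_\rho(N)\,\omega\big((\gamma_\rho,\mu(N)-\mu(M))\big)\le0$$
*at almost all times when $|N-M|\le R$.*

The restriction $|N-M|\le R$ holds for all times if both solutions start in a sublevel set of $H$ of diameter at most $R$. For probability distributions and a mechanism that conserves $\sum_iN_i$, one may take $R=2$.

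*Proof.* Put $\zeta=\mu(N)-\mu(M)$ and $\xi=H''(M)(N-M)$. Since $a_y(N)=a_y(M)e^{(y,\zeta)}$,
$$\frac{dD}{dt}=(\zeta,f(N,t))-(\xi,f(M,t))=\sum_\rho\varphi_\rho a_{\alpha_\rho}(M)\Big[e^{(\alpha_\rho,\zeta)}(\gamma_\rho,\zeta)-(\gamma_\rho,\xi)\Big].$$
We use the identity
$$e^{(\alpha,\zeta)}(\gamma,\zeta)=e^{(\beta,\zeta)}-e^{(\alpha,\zeta)}-e^{(\alpha,\zeta)}\omega((\gamma,\zeta))$$
and apply (5) at the point $M$ to
$$g(y)=e^{(y,\zeta)}-1-(y,\xi).$$
The result is
$$\frac{dD}{dt}=\sum_\rho\varphi_\rho\big(a_{\alpha_\rho}(M)-a_{\beta_\rho}(M)\big)g(\beta_\rho)-\sum_\rho r_\rho(N)\,\omega((\gamma_\rho,\zeta)).\tag{10}$$

Let $M$ range over a compact set and let $|N-M|\le R$. For small $|N-M|$, we have $g(y)=O(|N-M|^2)$, while $D$ is bounded below by a positive multiple of $|N-M|^2$. For the remaining $N$, convexity bounds $D$ below by a positive constant. For these $N$ the function $g$ is bounded, because $y\ge0$ and the potentials $\mu_i(N)$ are bounded above by (H2). Hence there is a continuous $w$ on $\mathbb R^n_+$ such that
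$$|g(y)|\le\tfrac12w(M)\,D(N\|M)\qquad\text{for all complexes }y\text{ and }|N-M|\le R.\tag{11}$$
The first sum in (10) is therefore at most $\frac12w(M)I(M,t)D$. Take $\Phi$ from Proposition 4 for this $w$. By Proposition 1, $d\Phi(M)/dt\le-\frac12w(M)I(M,t)$, and the theorem follows. ∎

If $\mu(M)\perp S$, then $M$ is an equilibrium and we recover the $H$-theorem. For a perfect mixture with first order reactions, $g$ vanishes on all complexes. Then no weight is needed, and (10) is the classical data processing lemma.

### 4.2. The Universal Metric

**Theorem 2.** *For every finite mechanism and every $H$ satisfying (H1) and (H2), there is a complete Riemannian metric on $\mathbb R^n_+$ of the form*
$$\|v\|_N^2=e^{\Phi(N)}(v,H''(N)v),$$
*with locally Lipschitz $\Phi$, such that the distance $\operatorname{dist}(N(t),M(t))$ is nonincreasing for any two positive solutions of (2) with the same admissible factors. Moreover, $\operatorname{dist}(N,M)\ge|\ln N-\ln M|$.*

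*Proof.* Use Theorem 1 with $R=1$. In its proof $w$ may be increased, and $\Phi\ge w$. So we can arrange that $\|v\|_N^2\ge\sum_iv_i^2/N_i^2$. This gives the lower bound for the distance and completeness.

Let $T$ be the evolution operator of (2) over a finite time interval. It is a $C^1$ map of $\mathbb R^n_+$ into itself. Apply Theorem 1 to the initial states $M+\varepsilon v$ and $M$, divide by $\varepsilon^2/2$, and let $\varepsilon\to0$. We obtain $\|T'(M)v\|_{T(M)}\le\|v\|_M$. Thus $T$ does not increase the length of any curve. ∎

**Corollary 1.** *For every compact $K\subset\mathbb R^n_+$ there is a constant $C$ such that the following hold for all $t\ge0$ and all solutions starting in $K$.*

1. *If $N$ and $M$ have the same admissible factors, then*
$$D(N(t)\|M(t))\le\exp\Big(C\sqrt{H(M(0))-H_S^*(M(0))}\Big)\,D(N(0)\|M(0)).$$
2. *If $M$ and $\tilde M$ have the same initial state and admissible factors with $|\tilde\varphi_\rho-\varphi_\rho|\le\varepsilon\varphi_\rho$, then $|\tilde M(t)-M(t)|\le C\varepsilon$.*

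*Proof.* The first statement follows from (9)–(11) and Gronwall's inequality.

For the second, let $\tilde T_{t,u}$ be the evolution operator from time $u$ to time $t$ for the factors $\tilde\varphi$. The derivative of $u\mapsto\tilde T_{t,u}(M(u))$ is $\tilde T_{t,u}'(f-\tilde f)$, evaluated at $M(u)$. The operators $\tilde T'_{t,u}$ are uniformly bounded on $K'$ by Theorem 2. By (5), $|f-\tilde f|\le\varepsilon I\max_\rho|\beta_\rho|$. Integrate over $[0,t]$ and use (9). ∎

So the amplification of relative entropy is bounded in terms of the initial excess of free energy, and the bound tends to $1$ at equilibrium.

### 4.3. Converse H-Theorem

Call $F$ a *universal Lyapunov function* if it is nonincreasing along all admissible solutions. Let $\mathcal A(X)$ be the closure of the set of states that admissible solutions reach from $X$. Every continuous universal Lyapunov function restricts $\mathcal A(X)$. It is natural to ask whether there are any other restrictions. For Markov chains the attainable sets were studied in [17], and a complete system of conditions was given in [18]. Theorem 2 answers the question for all finite mechanisms.

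**Theorem 3.** *Under the assumptions of Theorem 2, for all $N,X\in\mathbb R^n_+$,*
$$\operatorname{dist}(N,\mathcal A(X))=\max_F\,\big[F(N)-F(X)\big],$$
*where $F$ ranges over the universal Lyapunov functions that are $1$-Lipschitz for $\operatorname{dist}$. In particular, $N\in\mathcal A(X)$ if and only if $F(N)\le F(X)$ for all these functions. The Hausdorff distance between $\mathcal A(X)$ and $\mathcal A(X')$ is at most $\operatorname{dist}(X,X')$.*

*Proof.* For $Z\in\mathcal A(X)$ and any such $F$,
$$F(N)\le F(Z)+\operatorname{dist}(N,Z)\le F(X)+\operatorname{dist}(N,Z).$$
This gives one inequality. Every admissible evolution operator $T$ maps $\mathcal A(X)$ into itself and is nonexpansive. Hence $F=\operatorname{dist}(\cdot,\mathcal A(X))$ is a $1$-Lipschitz universal Lyapunov function, and it gives equality. The last statement follows from $\operatorname{dist}(TX,TX')\le\operatorname{dist}(X,X')$. ∎

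## 5. Examples

Consider $A_1+A_2\rightleftharpoons2A_2$ in a perfect mixture with $N^*=(\frac12,\frac12)$. On the line $N_1+N_2=1$ and in a suitable time unit, $x=N_2$ obeys $\dot x=x(1-2x)$. The solutions starting at $x=\varepsilon$ and $x=2\varepsilon$ have initial relative entropy $O(\varepsilon)$. When the first reaches $1/4$, the second is at $1/3+o(1)$. Thus the unweighted lemma is false, and $\Phi$ must be unbounded near the boundary.

The function $\Phi$ that we constructed has kinks at the partial equilibria. The next example shows that in general no smooth metric can do the same work. We take the mechanism used in [5] to illustrate peeling:
$$A_1\rightleftharpoons A_2,\qquad A_2\rightleftharpoons A_3,\qquad 2A_1\rightleftharpoons A_2+A_3 .\tag{12}$$
Let the mixture be perfect, with $N^*=(\frac13,\frac13,\frac13)$, and let $N_1+N_2+N_3=1$. Up to positive constants, the three reactions have the vector fields $r\gamma$ listed below. The vector $\tau$ is tangent to the partial equilibrium $r=0$ at $N^*$.

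| Reaction | $r$ | $\gamma$ | $\tau$ |
|---|---|---|---|
| 1 | $N_1-N_2$ | $(-1,1,0)$ | $(1,1,-2)$ |
| 2 | $N_2-N_3$ | $(0,-1,1)$ | $(-2,1,1)$ |
| 3 | $N_1^2-N_2N_3$ | $(-2,1,1)$ | $(0,1,-1)$ |

**Proposition 5.** *No $C^1$ Riemannian metric on a neighborhood of $N^*$ in the triangle is nonexpansive for all three reactions (12). No norm is nonexpansive for all three on the whole open triangle.*

*Proof.* All vectors below belong to the plane $\sum_iv_i=0$.

*Metrics.* If the field $r\gamma$ does not expand a $C^1$ metric $g$, then
$$r\,(\partial_\gamma g)(v,v)+2(\nabla r,v)\,g(\gamma,v)\le0\qquad\text{for all }v.\tag{13}$$
On the curve $r=0$, this forces $g(\gamma,v)=0$ for $v$ tangent to the curve. Next, take for $v$ a continuous nonzero field annihilated by $\nabla r$. Since $r$ changes sign across the curve, (13) gives $(\partial_\gamma g)(\tau,\tau)=0$ at $N^*$.

Write the curve as $N(x)=N^*+x\tau+\kappa(x)\gamma$, with $\kappa(0)=\kappa'(0)=0$. Differentiating $g(\gamma,N'(x))=0$ at $x=0$ gives
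$$(\partial_\tau g)(\gamma,\tau)=-\kappa''(0)\,g(\gamma,\gamma).$$
At $N^*$, the expression $(\partial_ug)(v,z)-(\partial_vg)(u,z)$ is antisymmetric in $u,v$. In a plane it therefore equals $\det(u,v)\,\ell(z)$ for a linear functional $\ell$. Hence, for each reaction,
$$\det(\gamma,\tau)\,\ell(\tau)=\kappa''(0)\,g(\gamma,\gamma).$$
The first two partial equilibria are straight lines with independent directions, so $\ell=0$. The third has the equation $2\kappa=x^2+3\kappa^2$, so $\kappa''(0)=1$. This is a contradiction.

*Norms.* If the field $r\gamma$ does not expand a norm, then its Jacobian $J=\gamma(\nabla r)^T$ at any point satisfies $\|1+tJ\|\le1+o(t)$ as $t\downarrow0$. Thus $\|e^{tJ}\|\le1$ for $t\ge0$. Since $(\nabla r,\gamma)<0$, the limit of $e^{tJ}$ is the projection along $\gamma$ onto the kernel of $\nabla r$. So each vector $v$ in this kernel minimizes the norm on the line $v+\mathbb R\gamma$.

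For the third reaction, the kernel contains
$$v_x=(0,1,-1)+x(-2,1,1),\qquad x=\frac{N_2-N_3}{4N_1+N_2+N_3}.$$
The number $x$ takes all values in $(-1,1)$, so $\|v_x\|$ is constant on this interval. Near $v_{-1/3}=\frac23(1,1,-2)$ the norm is therefore a positive multiple of the linear function $v_2-v_3$. But the first reaction requires $v_{-1/3}$ to minimize the norm along $(-1,1,0)$. This is again a contradiction. ∎

A $C^3$ divergence whose Hessian on the diagonal is positive definite defines a $C^1$ metric, as in the proof of Theorem 2. Hence no such divergence obeys the data processing lemma for (12). This excludes all smooth nondegenerate $f$-divergences and Bregman divergences, and also their products with smooth positive weights.

## 6. Generalization: Chemical Master Equation

Consider the perfect mixture (4), with integer complexes, in a volume $V\ge1$. The vector $X(t)$ of particle numbers jumps from $x$ to $x+\gamma_\rho$ with intensity
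$$V\varphi_\rho(t)\,\frac{(x)_{\alpha_\rho}}{(VN^*)^{\alpha_\rho}},\qquad (x)_y=\prod_ix_i(x_i-1)\cdots(x_i-y_i+1).$$
Let $\Pi_M$ be the product Poisson law with means $VM_i$. The law $\pi=\Pi_{N^*}$ is stationary [19].

Kurtz's theorem [20] gives convergence of $X/V$ to a solution $M$ of (2) for fixed rate constants on bounded time intervals. Anderson, Schnoerr and Yuan [21] showed that Poisson initial data remain exactly Poisson only under a restrictive dynamical balance condition. We show that the deviation from the Poisson law is bounded by a constant that does not depend on the rate constants at all. The Rényi divergence of order $p>1$ is
$$D_p(P\|\nu)=\frac1{p-1}\ln\sum_x\nu(x)\Big(\frac{P(x)}{\nu(x)}\Big)^p .$$
It bounds the relative entropy $D_1(P\|\nu)$ from above.

**Theorem 4.** *Let a finite mechanism with integer complexes, a positive vector $N^*$ and a compact set $K\subset\mathbb R^n_+$ be given. There are $p_*>1$ and $C$ with the following property. For all $V\ge1$, all admissible factors and all $M(0)\in K$, the process with initial law $\Pi_{M(0)}$ does not explode, and its law $P_t$ satisfies*
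$$D_{p_*}(P_t\|\Pi_{M(t)})\le C\qquad\text{for all }t\ge0 .$$
*Moreover, for all $t\ge0$ and $0<\varepsilon\le1$,*
$$\operatorname{Prob}\big(|X(t)/V-M(t)|\ge\varepsilon\big)\le Ce^{-V\varepsilon^2/C}.\tag{14}$$
*For the deterministic initial state $X(0)=VM(0)\in\mathbb Z^n$, inequality (14) holds with the additional factor $V^{n/2}$.*

The proof combines (9) with Yau's relative entropy method [22], which was applied to bimolecular particle systems in [23]. We also use a time-dependent exponent, as in Gross's proof of hypercontractivity [24].

*Proof.* Write $\nu=\Pi_{M(t)}$ and $I=I(M(t),t)$. Recall that $M(t)\in K'$. The constants $c,C_1,C_2,\dots$ depend only on the mechanism, $N^*$ and $K$.

*Step 1: the defect of the Poisson law.* Fix a large integer $k$ and allow reaction $\rho$ at $x$ only if $|x-\alpha_\rho|_1\le k$. Only finitely many states then take part in transitions. Until Step 4, $P$ denotes the law of this truncated chain and $\mathcal L$ its forward operator.

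Let $\chi(z)$ be the indicator of $z\ge0$, $|z|_1\le k$. Under $\Pi_M$, the flux of reaction $\rho$ out of $x$ is $V\varphi_\rho a_{\alpha_\rho}(M)\,(\chi\Pi_M)(x-\alpha_\rho)$. By (5),
$$\mathcal L\Pi_M(x)=V\sum_\rho\varphi_\rho\big(a_{\alpha_\rho}(M)-a_{\beta_\rho}(M)\big)(\chi\Pi_M)(x-\beta_\rho).$$
In particular, $\mathcal L\pi=0$.

Put $u_i=x_i/(VM_i)-1$, so that $\dot\nu/\nu=V(u,\dot M)$. We use the expression for $f$ that follows (5) and the equality $\sum_\rho\varphi_\rho(a_{\alpha_\rho}-a_{\beta_\rho})=0$. They give
$$\sigma:=\frac{\mathcal L\nu-\dot\nu}{\nu}=V\sum_\rho\varphi_\rho(a_{\alpha_\rho}-a_{\beta_\rho})\left[\chi(x-\beta_\rho)\frac{(x)_{\beta_\rho}}{(VM)^{\beta_\rho}}-1-(\beta_\rho,u)\right].$$
For all $x$ we have $|\sigma|\le Ie^{C_1(V+|x|_1)}$. If $|x|_1\le RV\le k$, the first term in the bracket is $(1+u)^{\beta_\rho}+O(1/V)$. Hence
$$|\sigma|\le C_R\,I\,(1+V|u|^2)\qquad\text{for }|x|_1\le RV.\tag{15}$$

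*Step 2: the mean defect.* Let $1<p\le2$. Put $h=P/\nu$, $Z=\sum\nu h^p$ and $Q=\nu h^p/Z$. By Jensen's inequality $Z\ge1$. We claim that, for a constant $A$ and all large $k$,
$$\mathbb E_Q\,\sigma\le A\,I\,\big(1+D_1(Q\|\nu)\big).\tag{16}$$

We have $|\ln(\nu/\pi)|\le C_2(V+|x|_1)$. The sum $\sum\pi(P/\pi)^4$ is an $f$-divergence from a stationary law. It does not increase, so it is at most $e^{C_3V}$. Use $h^p\le1+h^2$, the Cauchy–Schwarz inequality and the exponential moments of $\pi$:
$$\sum_{|x|_1>RV}Q|\sigma|\le I\sum_{|x|_1>RV}\pi\big(1+(P/\pi)^2\big)e^{C_4(V+|x|_1)}\le I\,e^{(C_5-R/2)V}.$$
The constant $C_5$ does not depend on $R$. Fix $R=2C_5$, so that this contribution is at most $I$, and take $k\ge RV$.

Let $W=V|u|^2$ for $|x|_1\le RV$, and $W=0$ otherwise. A Poisson variable with mean $m$ deviates from $m$ by $b$ or more with probability at most $2\exp(-b^2/(2m+2b))$. On the support of $W$ all deviations are $O(V)$. Therefore $\mathbb E_\nu e^{cW}\le2$ for a small $c>0$. The entropy inequality gives
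$$c\,\mathbb E_QW\le D_1(Q\|\nu)+\ln2 .$$
Together with (15), this proves (16).

*Step 3: the evolution of $Z$.* Let $p$ depend on time and put $\theta=1-1/p$. The series $Z$ may be differentiated term by term, because outside a finite set $P$ is a frozen Poisson law and the terms decay factorially. We obtain
$$\dot Z=\sum_x\Big[p\,h^{p-1}\mathcal LP-(p-1)h^p\dot\nu+\dot p\,\nu h^p\ln h\Big].$$
Apply Young's inequality $p\,a(b^{p-1}-a^{p-1})\le(p-1)(b^p-a^p)$ to each transition. It gives
$$\sum p\,h^{p-1}\mathcal LP\le(p-1)\sum h^p\mathcal L\nu .$$
Also, $p\sum\nu h^p\ln h=Z\,(D_1(Q\|\nu)+\ln Z)$. Hence
$$\frac d{dt}\frac{\ln Z}p\le\theta\,\mathbb E_Q\sigma+\dot\theta\,D_1(Q\|\nu).$$

Choose $\theta(t)=\frac12\exp\big(-A\int_0^tI\big)$. By (16), the right-hand side is at most $-\dot\theta$. Since $Z=1$ initially,
$$\|h\|_{L^{p(t)}(\nu)}\le e^{1/2}.$$
By (9), $\theta(t)\ge\theta_*>0$, where $\theta_*$ does not depend on $t$, $V$, $k$ or the kinetic factors. With $p_*=1/(1-\theta_*)$ we get
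$$\|h\|_{L^{p_*}(\nu)}\le e^{1/2}.\tag{17}$$

*Step 4: removal of the truncation.* Fix $V$, the factors and a time $T$. The total intensity is bounded by a polynomial in $x$, and $\|P/\pi\|_{L^2(\pi)}$ is bounded independently of $k$. So the expected number of jumps of the truncated chain before $T$ is bounded independently of $k$. The original and truncated chains can be coupled until $|X|_1$ exceeds $k$. This requires either $|X(0)|_1>k/2$ or at least $k/(2\max_\rho|\gamma_\rho|_1)$ jumps. Both probabilities tend to zero as $k\to\infty$.

Thus there is no explosion, and the truncated laws converge to $P_t$. By Fatou's lemma, (17) holds for $P_t$. This gives $D_{p_*}\le1/(2\theta_*)$.

By Hölder's inequality, $P_t(B)\le e^{1/2}\,\Pi_{M(t)}(B)^{\theta_*}$ for every set $B$. The Poisson tail bound now gives (14). For the last statement, condition on the event $X(0)=VM(0)$. By Stirling's formula, its Poisson probability is at least a positive constant times $V^{-n/2}$. ∎

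## 7. Discussion

Nonlinear kinetics with complex balance can amplify the difference between two states. The total amplification is nevertheless bounded, and the bound does not involve the rate constants. The function $\Phi$ measures how much amplification is still possible: whenever the relative entropy grows, $\Phi$ drops by at least the logarithm of the growth factor. The same estimate controls the departure of the fluctuations from the Poisson law.

Uniformity in the kinetic factors matters when some reactions are much faster than others. Corollary 1 and Theorem 4 hold with the same constants for any number of time scales and any ratios between them. In particular, the error (14) of the deterministic approximation does not deteriorate in a quasiequilibrium limit that preserves complex balance at the given equilibrium.

The results have limits. The weight depends on the mechanism and on $H$, and hence on the equilibrium. The constants in Corollary 1 and Theorem 4 also depend on the compact set of initial states, and we have not estimated them. The kinetic factors may depend on time but not on the state. We do not know whether the factor $V^{n/2}$ for deterministic initial data can be removed.

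Finally, the construction (8) uses the finiteness of the set of reaction directions. Whether an infinite mechanism, such as the Boltzmann equation with an arbitrary collision kernel, admits a universal divergence between two solutions is left open here.

## Appendix: Proof of Lemma 1

The lemma and the idea of gluing finitely many families along the largest concentration are due to [13]. Ordering the coordinates shortens the induction. We prove the following claim for $n\ge0$ and $t\in[-1,1]$.

**Claim.** *Let $\delta$ be a positive function on $\Sigma=\{-1\le\psi_1\le\dots\le\psi_n\le t\}$. There are a finite set $\Lambda\subset\Sigma$ containing $(t,\dots,t)$, a number $t'<t$, and offsets $b_\psi=O(e^{t'L})$ with the following property. For large $L$ and all $p$ with $-1\le p_1\le\dots\le p_n$, every maximizer $\psi$ of $(\psi,e^{Lp})-b_\psi$ satisfies*
$$|\min(p_i,t)-\psi_i|<\delta(\psi)\qquad\text{for all }i.$$

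*Proof.* For $n=0$ take the empty vector with zero offset. Let $n\ge1$. For each $u\in[-1,t]$, apply the claim in dimension $n-1$ with upper bound $u$ and tolerance $\frac12\delta(\cdot,u)$. Append the last coordinate $u$ to each slope. This gives a family $\Lambda_u$ with offsets $O(e^{u'L})$, where $u'<u$. Uniformly in $x\ge0$,
$$F_u(x):=\max_{\psi\in\Lambda_u}\big[(\psi,x)-b_\psi\big]=u|x|_1+O(e^{u'L}),$$
because all coordinates of the slopes are at most $u$ and $(u,\dots,u)\in\Lambda_u$.

Choose $\eta(u)>0$ smaller than both $u-u'$ and $\frac12\min_{\Lambda_u}\delta$. There is a finite chain $-1=u_0<\dots<u_m=t$ with
$$u_j-u_{j-1}<\eta(u_{j-1})+\eta(u_j).$$
Indeed, the supremum of the points reachable by such chains is itself reachable, and it cannot be less than $t$. Choose $\sigma_j\in(u_{j-1},u_j)$ with
$$u_j-\eta(u_j)<\sigma_j<u_{j-1}+\eta(u_{j-1}).$$
Add $B_j=\sum_{l=1}^j(u_l-u_{l-1})e^{L\sigma_l}$ to the offsets of $\Lambda_{u_j}$, and let $\Lambda$ be the union of these families. All offsets are $O(e^{t'L})$ for some $t'<t$.

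We have
$$(F_{u_j}-B_j)-(F_{u_{j-1}}-B_{j-1})=(u_j-u_{j-1})\big(|x|_1-e^{L\sigma_j}\big)+o(e^{L\sigma_j}).$$
Suppose that a maximizer $\psi$ at $x=e^{Lp}$ belongs to $\Lambda_{u_j}$. For large $L$, it follows that $|x|_1\ge\frac12e^{L\sigma_j}$ if $j>0$, and $|x|_1\le2e^{L\sigma_{j+1}}$ if $j<m$. Since $e^{Lp_n}\le|x|_1\le ne^{Lp_n}$, we obtain
$$|\min(p_n,t)-u_j|<\eta(u_j)<\tfrac12\delta(\psi).$$
This settles $i=n$. For $i<n$, the induction hypothesis gives $|\min(p_i,u_j)-\psi_i|<\frac12\delta(\psi)$. By the last display, $\min(p_i,t)$ differs from $\min(p_i,u_j)$ by less than $\eta(u_j)$. The claim follows. ∎

To obtain Lemma 1, replace $\delta$ by its minimum over permutations of the coordinates and apply the claim with $t=1$. Add all permutations of the slopes, with the same offsets. A maximizer $\psi$ cannot have $\psi_i>\psi_j$ when $p_i<p_j$, since a transposition would increase its value. So one permutation orders both $p$ and $\psi$, and the claim applies.

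## References

1. Rényi, A. On measures of entropy and information. *Proc. 4th Berkeley Symp. Math. Stat. Probab.* **1961**, *1*, 547–561.
2. Csiszár, I. Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizität von Markoffschen Ketten. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* **1963**, *8*, 85–108.
3. Morimoto, T. Markov processes and the $H$-theorem. *J. Phys. Soc. Japan* **1963**, *18*, 328–331.
4. Horn, F.; Jackson, R. General mass action kinetics. *Arch. Ration. Mech. Anal.* **1972**, *47*, 81–116.
5. Gorban, A.N. General $H$-theorem and entropies that violate the second law. *Entropy* **2014**, *16*, 2408–2432; postprint with Appendix, arXiv:1212.6767.
6. Gorban, A.N. New universal Lyapunov functions for non-linear reaction networks. arXiv:1902.05351, 2019.
7. Baez, J.C.; Pollard, B.S. Relative entropy in biological systems. *Entropy* **2016**, *18*, 46.
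8. Desvillettes, L.; Fellner, K.; Tang, B.Q. Trend to equilibrium for reaction-diffusion systems arising from complex balanced chemical reaction networks. *SIAM J. Math. Anal.* **2017**, *49*, 2666–2709.
9. Gorban, A.N.; Bykov, V.I.; Yablonskii, G.S. Thermodynamic function analogue for reactions proceeding without interaction of various substances. *Chem. Eng. Sci.* **1986**, *41*, 2739–2745.
10. Al-Radhawi, M.A.; Angeli, D.; Sontag, E. On structural contraction of biological interaction networks. arXiv:2307.13678, 2023.
11. Lohmiller, W.; Slotine, J.-J.E. On contraction analysis for non-linear systems. *Automatica* **1998**, *34*, 683–696.
12. Craciun, G. Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860v3, 2026.
13. OpenAI. Boundedness and persistence of weakly reversible mass-action systems. Preprint, 25 September 2026, github.com/openai/math.
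14. Nock, R.; Nielsen, F.; Amari, S. On conformal divergences and their population minimizers. *IEEE Trans. Inform. Theory* **2016**, *62*, 527–538.
15. Fischer, J. Weak–strong uniqueness of solutions to entropy-dissipating reaction–diffusion equations. *Nonlinear Anal.* **2017**, *159*, 181–207.
16. Güntürk, C.S.; Thao, N.T. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.
17. Zylka, C. A note on the attainability of states by equalizing processes. *Theor. Chim. Acta* **1985**, *68*, 363–377.
18. Lostaglio, M.; Korzekwa, K. Continuous thermomajorization and a complete set of laws for Markovian thermal processes. *Phys. Rev. A* **2022**, *106*, 012426.
19. Anderson, D.F.; Craciun, G.; Kurtz, T.G. Product-form stationary distributions for deficiency zero chemical reaction networks. *Bull. Math. Biol.* **2010**, *72*, 1947–1970.
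20. Kurtz, T.G. The relationship between stochastic and deterministic models for chemical reactions. *J. Chem. Phys.* **1972**, *57*, 2976–2978.
21. Anderson, D.F.; Schnoerr, D.; Yuan, C. Time-dependent product-form Poisson distributions for reaction networks with higher order complexes. arXiv:1904.11583, 2019.
22. Yau, H.-T. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.* **1991**, *22*, 63–80.
23. Lim, T.S.; Lu, Y.; Nolen, J. Quantitative propagation of chaos in the bimolecular chemical reaction-diffusion model. arXiv:1906.01051, 2019.
24. Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.* **1975**, *97*, 1061–1083.
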